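# Minimum Protection for Faulty Successive Cancellation Decoding of Polar Codes on the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the amount of reliable hardware needed by a length-$N$ successive cancellation decoder with transient erasure faults is determined for the binary erasure channel. All information sets and all placements of protected nodes in the standard decoder tree are allowed. Consider a constant frame erasure rate of at most $1/3$, a gap to capacity $\epsilon=N^{-g}$ with $0<g<1/3.639$, and a fault probability $\delta=N^{-a}$ with $g<a<1$. With reliable partial sums, $\Theta(\epsilon^{-1}\log^kN)$ protected nodes are shown to be necessary and sufficient, where $k=\lfloor\log_2\frac{1-g}{a-g}\rfloor$ and the values of $a$ at which $k$ jumps are excluded. This follows from an expression for the best gap that includes its leading constant. Furthermore, the exact exponent of the number of protected nodes is found when the usual partial-sum recursion is faulty as well. Finally, faulty partial sums are shown to create a threshold. As $N\to\infty$ and then $\delta\to0$, the best rate falls from capacity to zero around the protected fraction $\delta^2$, with a Gaussian profile.

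**Index Terms:** Polar codes, successive cancellation decoding, faulty decoding, unequal error protection.

## I. Introduction

Reliability costs area and power, so a decoder built from unreliable components should be hardened only where necessary. Varshney [2] analyzed LDPC decoders with internal noise, and Mori and Wadayama [3] treated belief propagation with erasure faults. For polar codes [4], robustness to quantization was studied in [5], and the protection of decoder memories was examined experimentally in [6].

The closest earlier work is that of Balatsoukas-Stimming and Burg [1]. They consider successive cancellation (SC) decoding on the binary erasure channel BEC$(p)$, where each computed message is erased with probability $\delta$. They show that no positive rate survives without protection. If all but the first $h$ levels are protected, which is a fraction of about $2^{-h}$ of the decoder, then every rate below
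$$(1-p)(1-\delta)^h \tag{1}$$
is achievable as $N\to\infty$. They do not determine how much protection is necessary. They also assume that the partial-sum memory, whose size is linear in $N$, is fault-free, because they expect the decoder to be sensitive to it.

*Contribution:* We prove lower bounds for arbitrary protection patterns and match them by protecting the top levels of the tree.

1. In the model of [1], with polynomially small $\delta$, we find the best gap to capacity with $M=2^m-1$ protected nodes. Suppose that $M$ is a power of $N$ polynomially below both $1/\delta$ and $N^{1/3.639}$. For a constant target erasure rate of at most $1/3$ and $\delta$ polynomially above $1/N$, the gap is asymptotic to $(1-p)V(\log N)^k/M$, apart from boundary cases. Here $V$ is the volume of an explicit polytope (Proposition 2). This is polynomially larger than the loss suggested by (1).
2. We quantify the sensitivity anticipated in [1]. By (1), a protected fraction $2^{-1/\sqrt\delta}$ gives rates approaching capacity as $\delta\to0$. With faulty partial sums, even the fraction $\delta^{2.01}$ gives rates approaching zero (Proposition 3).
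3. We find the protection needed for a gap $N^{-g}$ with $g<1/3.639$ (Propositions 4 and 5). If $\delta$ is polynomially smaller than the gap, a polynomially vanishing fraction suffices, even with faulty partial sums. If it is polynomially larger, a constant fraction is necessary.

The lower bounds concern the standard SC update rules. They do not cover decoders that add redundant storage, repeat computations, or obtain partial sums in another way.

*Outline:* Section II recalls polar codes, and Section III describes the fault models. Section IV treats the gap to capacity, and Section V treats faulty partial sums. Section VI derives the minimum protection, and Section VII concludes. All properties are proved in the Appendix.

*Notation:* Logarithms are binary, $H$ is the binary entropy function, and $\Phi$ is the standard normal distribution function. Boldface letters are strings over $\{+,-\}$. The number of zeros in a binary string $y$ is $\ell(y)$, and $(x)^+=\max\{x,0\}$. The channel parameter $p\in(0,1)$ is fixed.

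## II. Polar Codes

### A. Synthetic Channels

Let $N=2^n$, $T^-(z)=2z-z^2$, and $T^+(z)=z^2$. The map $T^{\mathbf s}$ applies the signs of $\mathbf s$ from left to right. Synthetic channel $\mathbf s$ has erasure probability $Z_{\mathbf s}=T^{\mathbf s}(p)$, whose average over the strings of any given length is $p$.

Polar codes achieve the capacity of every fixed BEC under SC decoding [4]. Moreover, Mondelli, Hassani, and Urbanke [7, Theorem 2, Remark 4, and (35)] showed that, for every fixed $\nu>0$,
$$2^{-r}\big|\{\mathbf s\in\{+,-\}^r: Z_{\mathbf s}\le 2^{-\nu r}\}\big|\ge 1-p-O(2^{-r/3.639}). \tag{2}$$

### B. Successive Cancellation Decoding

We use the tree architecture of [1], [8]. Its vertices are the binary strings $v$ with $|v|\le n$. Vertex $v$ has *depth* $|v|$ and *level* $n-|v|$. The leaves hold the channel outputs, and the other $N-1$ vertices are called *nodes*.

There is a bit $x_v^{\mathbf s}$ for each $v$ and each $\mathbf s$ of length $n-|v|$. The root bits are the encoder inputs, the leaf bits form the codeword, and
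$$x_{v0}^{\mathbf s}=x_v^{\mathbf s-}\oplus x_v^{\mathbf s+},\qquad x_{v1}^{\mathbf s}=x_v^{\mathbf s+}. \tag{3}$$

For each $\mathbf s$, node $v$ first writes a *message*, which estimates $x_v^{\mathbf s}$ from its children. Later it writes a *partial sum*, which is the value of $x_v^{\mathbf s}$ computed from the decisions by (3). Message $(v,\mathbf s-)$ needs the messages of both children. Message $(v,\mathbf s+)$ needs either message $(v1,\mathbf s)$, or message $(v0,\mathbf s)$ together with partial sum $(v,\mathbf s-)$.

## III. Faulty SC Decoding of Polar Codes

### A. Fault Models

Let $\Delta_v^{\mathbf s}$ and $\Gamma_v^{\mathbf s}$ indicate a fault in writing a message and a partial sum, respectively. Let $E_v^{\mathbf s}$ and $B_v^{\mathbf s}$ indicate that these values are erased. Extending the indicator recursions of [1], [9], we have
$$
\begin{aligned}
E_v^{\mathbf s-}&=E_{v0}^{\mathbf s}\vee E_{v1}^{\mathbf s}\vee\Delta_v^{\mathbf s-},\\
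E_v^{\mathbf s+}&=\big[(E_{v0}^{\mathbf s}\vee B_v^{\mathbf s-})\wedge E_{v1}^{\mathbf s}\big]\vee\Delta_v^{\mathbf s+},\\
B_{v0}^{\mathbf s}&=B_v^{\mathbf s-}\vee B_v^{\mathbf s+}\vee\Gamma_{v0}^{\mathbf s},\qquad
B_{v1}^{\mathbf s}=B_v^{\mathbf s+}\vee\Gamma_{v1}^{\mathbf s}.
\end{aligned}\tag{4}
$$
At the root, $B_\emptyset^{\mathbf s}=\Gamma_\emptyset^{\mathbf s}$. At the leaves, $E$ indicates a channel erasure.

A *protected* node has no faults. For unprotected nodes we consider two models.

- **Model I**, which is that of [1]: the $\Delta$'s are Bernoulli$(\delta)$ and the $\Gamma$'s are zero.
- **Model II**: both the $\Delta$'s and the $\Gamma$'s are Bernoulli$(\delta)$.

All faults and channel erasures are independent. The decoder halts at the first erased information bit, so unerased values are always correct. The frame erasure rate (FER) of an information set $\mathcal A$ is
$$P_e(\mathcal A)=\mathbb P\big[E_\emptyset^{\mathbf s}=1\text{ for some }\mathbf s\in\mathcal A\big].$$
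Since (4) is monotone, removing faults never increases the FER.

### B. Properties of the Faulty Decoder

The *butterfly* $(v,\mathbf s)$ has input messages $(v0,\mathbf s),(v1,\mathbf s)$ and output messages $(v,\mathbf s\pm)$. Its *loss* is the number of unerased inputs minus the number of unerased outputs. Let $X_j$ count the unerased messages among the $N$ messages at level $j$.

**Property 1.** *The loss of a butterfly lies between $0$ and $\Delta_v^{\mathbf s-}+\Delta_v^{\mathbf s+}+B_v^{\mathbf s-}$, and it is zero if both inputs are erased. Hence $X_0\ge X_1\ge\dots\ge X_n$. If $P_e(\mathcal A)+\mathbb P[X_0-X_1<r]<1/2$, then*
$$|\mathcal A|\le N(1-p)+1-r.$$

**Property 2.** *Consider a partial sum $(uy,\mathbf s)$ in Model II.*

*(i) If $u$ is unprotected, there is a fixed set of $2^{\ell(y)}$ partial-sum writes at $u$ such that a fault in any one of them erases it.*

*(ii) If all proper ancestors of $u$ are protected, then $\mathbb P[B_{uy}^{\mathbf s}=1]\le(|y|+1)2^{\ell(y)}\delta$.*

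*Top-$m$ protection* protects exactly the $2^m-1$ nodes of depth less than $m$, as in [1]. Put $h=n-m$. For $\mathbf s\in\{+,-\}^h$, *block* $\mathbf s$ consists of the $2^m$ strings $\mathbf{st}$ of length $n$.

**Property 3.** *Under top-$m$ protection, in either model, the indicators $E_u^{\mathbf s}$ with $|u|=m$ are i.i.d. for each $\mathbf s$, with a mean $Y_{\mathbf s}\ge Z_{\mathbf s}$. Root message $\mathbf{st}$ has erasure probability $Y_{\mathbf{st}}=T^{\mathbf t}(Y_{\mathbf s})$, and*
$$\xi\triangleq2^{-h}\sum_{\mathbf s}(Y_{\mathbf s}-Z_{\mathbf s})=\mathbb E[X_0-X_h]/N.$$

## IV. Gap to Capacity Under Unequal Error Protection

Let $G(M)$ be the minimum of $1-p-|\mathcal A|/N$ over all sets of at most $M$ protected nodes and all $\mathcal A$ with $P_e(\mathcal A)\le P$. We let $n\to\infty$ with
$$\delta=N^{-a+o(1)},\qquad P=N^{-c+o(1)}\le\tfrac13,\qquad m=(b+o(1))n, \tag{5}$$
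where $a>0$, $c\ge0$, and $0<b<1$ are constants.

As a fault-free benchmark, let $\mathcal A_0$ be a largest set with $\sum_{\mathbf s\in\mathcal A_0}Z_{\mathbf s}\le P/2$, and put $G_0=1-p-|\mathcal A_0|/N$. By (2), $G_0\le O(N^{-1/3.639})$.

### A. Stability of the Information Set

We first bound the number of good channels that a perturbation can spoil. Small powers of the erasure probability are used as in [7], but here we control their derivatives.

**Property 4.** *For each $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ such that, for all $m$ and all $0<z\le z'\le1$,*
$$\sum_{\mathbf t\in\{+,-\}^m}\big[T^{\mathbf t}(z')^\gamma-T^{\mathbf t}(z)^\gamma\big]\le (z'-z)\big(C_\gamma2^m+2^{2\gamma m}/z'\big).$$

**Proposition 1.** *Under (5), in either model,*
$$G(2^m-1)\le G_0+N^{o(1)}(\xi+2^{-m}).$$

*Proof:* Use top-$m$ protection and put $\theta=P/(8N)$. Call $\mathbf{st}$ *spoiled* if $Y_{\mathbf{st}}>\max\{\frac32Z_{\mathbf{st}},\theta\}$. The erasure probabilities of the unspoiled members of $\mathcal A_0$ sum to at most
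$$\tfrac32\cdot\tfrac P2+N\theta=\tfrac78P. \tag{6}$$

A spoiled string satisfies $Y_{\mathbf{st}}^\gamma-Z_{\mathbf{st}}^\gamma\ge(1-(2/3)^\gamma)\theta^\gamma$. Since $\gamma$ can be arbitrarily small, Property 4 bounds the number $D_{\mathbf s}$ of spoiled strings in block $\mathbf s$ by
$$D_{\mathbf s}\le N^{o(1)}(Y_{\mathbf s}-Z_{\mathbf s})(2^m+1/Y_{\mathbf s}), \tag{7}$$
uniformly in $\mathbf s$. Thus $\sum_{\mathbf s}D_{\mathbf s}\le N^{o(1)}(N\xi+2^h)$. Freezing all spoiled strings proves the claim. ∎

### B. Nearly Noiseless Blocks

Most useful blocks are almost noiseless without faults, and see an erasure probability of about $\delta$ with faults. In such a block, only strings with few plus signs must be frozen, as in a high-rate Reed–Muller code. Related extreme-rate regimes without faults are studied in [10], [11].

Write a string of length $d$ with $j$ plus signs as $\mathbf t=(-)^{r_0}+(-)^{r_1}\cdots+(-)^{r_j}$, and define
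$$w(\mathbf t)=\sum_{i=0}^j2^{j-i}r_i,\qquad U_{\mathbf t}(z)=2^{w(\mathbf t)}z^{2^j}.$$
Since $T^-(z)\le2z$,
$$T^{\mathbf t}(z)\le U_{\mathbf t}(z)\le(2^dz)^{2^j}. \tag{8}$$

For the rest of this section, let $b<a<1+c$ and $\tau=1+c-b$. Suppose that the integer $k\ge0$ satisfies
$$2^k(a-b)<\tau<2^{k+1}(a-b). \tag{9}$$
Let $V>0$ be the volume of
$$\Big\{\alpha\in[0,\infty)^k:\ \sum_{i=1}^k\alpha_i\le b,\quad\sum_{i=1}^k(1-2^{-i})\alpha_i\le2^{-k}\tau-(a-b)\Big\}, \tag{10}$$
with $V=1$ for $k=0$.

**Property 5.** *Let $d=(b+o(1))n$, $z=N^{-a+o(1)}$, and $\vartheta=N^{-\tau+o(1)}$. Under the left inequality in (9), there are $(V+o(1))n^k$ strings of length $d$ with exactly $k$ plus signs and $U_{\mathbf t}(z)>\vartheta$. Under both inequalities, only $o(n^k)$ other strings satisfy $U_{\mathbf t}(z)>\vartheta$.*

The next property shows that an irregular placement of the protection can rescue only a negligible share of these strings.

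**Property 6.** *Fix $\rho>0$. Let $d=(b+o(1))n$, and let $\mathcal U$ contain at least a fraction $\rho$ of the nodes of depth $d$. Erase each member of $\mathcal U$ independently with probability $\delta$, erase nothing else, and apply the fault-free rules $\mathbf t\in\{+,-\}^d$. For all but $o(n^k)$ of the strings with $k$ plus signs, uniformly in $\mathcal U$, the root is erased with probability at least $\frac12\rho^{2^k}U_{\mathbf t}(\delta)$.*

### C. The Optimal Gap

**Proposition 2.** *Consider Model I under (5) and (9), with $b<a<1+c$. Fix $\kappa\in(0,1]$, and let $2^m-1\le M\le(2-\kappa)2^m$. Then*
$$(1-p-o(1))\frac{Vn^k}{2^m}\le G(M)\le G_0+(1-p+o(1))\frac{Vn^k}{2^m}.$$
*In particular, $G(M)\sim(1-p)Vn^k2^{-m}$ if $b<1/3.639$. The lower bound also holds in Model II, and it needs only the left inequality in (9).*

*Proof:* Call a string $\mathbf s$ of length $(1-b+o(1))n$ *clean* if $Z_{\mathbf s}\le N^{-a-3}$. Let $\phi$ be the fraction of clean strings, and let $\phi'$ be the fraction that are not clean but have $Z_{\mathbf s}\le1/2$. Averaging $1-Z_{\mathbf s}$ gives $(1-N^{-3})\phi+\phi'/2\le1-p$. Together with (2), this yields
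$$|\phi-(1-p)|+\phi'\le N^{-\Omega(1)}. \tag{11}$$

*Lower bound.* Fix any $M$ protected nodes and any $\mathcal A$ with $P_e(\mathcal A)\le P$. Choose an integer $r$ with $2^{1-r}\le\kappa/2$. The depths $m-r+1,\dots,m$ contain between $(2-\kappa/2)2^m$ and $2^{m+1}$ nodes. Hence, at one of these depths $d$, at least a fraction $\rho=\kappa/4$ is unprotected.

Put $\vartheta=nP2^{d-n}=N^{-\tau+o(1)}$ and $c_1=\frac12\rho^{2^k}$. Properties 5 and 6 give a set $\mathcal T$ of $(V+o(1))n^k$ strings of length $d$ with the following feature. For each $\mathbf t\in\mathcal T$ and each prefix $\mathbf s$ of length $n-d$, the faults $\{\Delta_u^{\mathbf s}:|u|=d\}$ alone erase root message $\mathbf{st}$ with probability at least $c_1\vartheta$.

Suppose that $K$ prefixes $\mathbf s$ have some $\mathbf t\in\mathcal T$ with $\mathbf{st}\in\mathcal A$. Different prefixes use independent faults, so $1-P\le(1-c_1\vartheta)^K$. Therefore
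$$K\le\frac{2P}{c_1\vartheta}=O(2^{n-d}/n).$$
By (11), there are at least $(1-p-o(1))2^{n-d}$ clean prefixes for which every $\mathbf{st}$ with $\mathbf t\in\mathcal T$ is frozen.

Add all these strings to $\mathcal A$. Each has $Z_{\mathbf{st}}\le2^dZ_{\mathbf s}\le N^{-2}$, so the enlarged set has fault-free FER at most $P+1/N<1/2$. Property 1, applied to the fault-free decoder, gives
$$|\mathcal A|+(1-p-o(1))2^{n-d}Vn^k\le N(1-p)+1.$$
The lower bound follows because $d\le m$.

*Upper bound.* Use top-$m$ protection and start from $\mathcal A_0$. Properties 1 and 3 give $\xi\le h\delta$. Put $\zeta=N^{-(a+b)/2}$.

In blocks with $Y_{\mathbf s}>\zeta$, freeze all spoiled strings. Since $2^m\le1/\zeta$ for large $n$, (7) bounds their total number by $N^{o(1)}2^h\xi/\zeta=o(2^h)$.

For blocks with $Y_{\mathbf s}\le\zeta$, fix an integer $J$ with $2^J(a-b)>1+c$. By (8), a suffix with more than $J$ plus signs has
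$$Y_{\mathbf{st}}\le(2^m\zeta)^{2^{J+1}}=N^{-2^J(a-b)+o(1)}<\theta.$$
Each such block therefore has at most $(m+1)^J\le n^J$ spoiled strings. Freeze those with
$$Y_{\mathbf{st}}>\vartheta'\triangleq P2^{-h}n^{-J}/8=N^{-\tau+o(1)}.$$
The retained spoiled strings contribute at most $P/8$ to the union bound. By (6), the FER is at most $P$.

It remains to count the strings frozen in blocks with $Y_{\mathbf s}\le\zeta$. If $\mathbf s$ is clean and $Y_{\mathbf s}-Z_{\mathbf s}\le n^{J+2}\delta$, then $Y_{\mathbf s}\le2n^{J+2}\delta=N^{-a+o(1)}$. By (8) and Property 5, the block loses at most $(V+o(1))n^k$ strings. By (11), there are at most $(1-p+o(1))2^h$ such blocks.

By Markov's inequality and (11), the remaining blocks number at most $(n^{-J-1}+N^{-\Omega(1)})2^h$. Each loses at most $n^J$ strings, for a total of $o(2^h)$. Adding the counts and dividing by $N$ completes the proof. ∎

Thus, for $b<1/3.639$, top-$m$ protection is optimal including the leading constant. Raising the budget from $2^m-1$ to $1.99\cdot2^m$ nodes gains nothing to first order, wherever the extra nodes are placed.

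## V. Faulty Partial Sums

### A. Protection of a Constant Fraction

We first return to the regime of [1]. For fixed $\delta$ and $f$, let $C(\delta,f)$ be the supremum of the rates achievable in Model II with at most $fN$ protected nodes and $P_e\to0$ as $N\to\infty$.

**Proposition 3.** *Fix $x\in\mathbb R$. Put $L=\log(1/\delta)$ and $f=\delta^2\,2^{x\sqrt{2L}}$. Then*
$$\lim_{\delta\to0}C(\delta,f)=(1-p)\Phi(x).$$

*Proof:* Here $o(1)$ refers to $\delta\to0$ and is uniform in $N$. We have $\log(1/f)=2L-x\sqrt{2L}$. If $y$ is a uniform binary string of length $\log(1/f)+O(\log L)$, the central limit theorem gives
$$\mathbb P[\ell(y)\le L+O(\log L)]=\Phi(x)+o(1). \tag{12}$$

*Achievability.* Take $h=\lceil\log(1/f)\rceil$ and use top-$(n-h)$ protection. Call a vertex $uy$, with $u$ at level $h$, *exposed* if $\ell(y)>L-3\log L$. Descendants of exposed vertices are exposed.

Erase all exposed leaves, which can only decrease $X_h$. Butterflies at exposed nodes now have both inputs erased, so their loss is zero. At the other unprotected nodes, Property 2(ii) bounds the erasure probability of each partial sum by $hL^{-3}$. Property 1 and (12) give
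$$\mathbb E[X_h]/N\ge(1-p)(\Phi(x)-o(1))-h\delta-h^2L^{-3}=(1-p)\Phi(x)-o(1).$$

By Property 3, the protected levels decode $2^h$ polar codes over the channels BEC$(Y_{\mathbf s})$. Neither $h$ nor these channels depend on $N$. Hence every rate below their average capacity $\mathbb E[X_h]/N$ is achievable.

*Converse.* Put $j=\lceil\log L\rceil$ and $h=\lfloor\log(1/f)\rfloor-j$. At most a fraction $f2^h\le2^{-j}$ of the nodes at level $h$ is protected. Call a level-$j$ node $v=uy$, with $u$ at level $h$, *lost* if $u$ is unprotected and $\ell(y)\ge L+j$. By (12), at most a fraction $\Phi(x)+o(1)$ of the level-$j$ nodes is not lost.

The subtree of a lost node $v$ writes $j2^j$ partial sums. By Property 2(i), each is unerased with probability at most $(1-\delta)^{2^{L+j}}\le\exp(-2^j)$. If all of them are erased, every plus step in the subtree can use only its second input. A message $(v,\mathbf s)$ with $i$ minus signs then requires $2^i$ specified leaves to be unerased. So this message is unerased with probability at most
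$$(1-p)^{2^i}+j2^j\exp(-2^j).$$
The average of this bound over $\mathbf s\in\{+,-\}^j$ is $o(1)$.

At any other level-$j$ node, the expected fraction of unerased messages is at most $1-p$, because losses are nonnegative. Successful decoding requires $X_n\ge|\mathcal A|$. Consequently,
$$|\mathcal A|(1-P_e(\mathcal A))\le\mathbb E[X_j]\le N\big((1-p)\Phi(x)+o(1)\big).$$
Letting $N\to\infty$ and then $\delta\to0$ proves the converse. ∎

By monotonicity in $f$, the best rate tends to $1-p$ for $f=\delta^{2-\eta}$ and to $0$ for $f=\delta^{2+\eta}$, for every fixed $\eta\in(0,2)$.

### B. Gap to Capacity

With $\lambda=1-b$, define
$$
\omega(a,b)=\begin{cases}
0,& a\le\lambda/2,\\
\lambda\,(1-H(a/\lambda)),&\lambda/2\le a\le2\lambda/3,\\
a-\lambda\log(3/2),& a\ge2\lambda/3.
\end{cases}
$$
In the last case, each unprotected level multiplies the effect of partial-sum faults by $3/2$.

**Proposition 4.** *Consider Model II under (5), with $a<1+c$ and $M=N^{b+o(1)}$. With $\omega=\omega(a,b)$,*
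$$N^{-\min\{b,\omega\}-o(1)}\le G(M)\le G_0+N^{-\min\{b,\omega\}+o(1)}.$$

*Proof:* By monotonicity in $M$, we may take $M=2^m-1$. Define
$$\beta_r=2^{-r}\sum_{i=0}^r\binom ri\min\{1,2^i\delta\}.$$
This is nondecreasing in $r$ and at least $\delta$. For $r=(\lambda+o(1))n$, the entropy estimate for binomial coefficients gives $\beta_r=N^{-\omega+o(1)}$, because
$$\min_{0\le x\le1}\big\{\lambda(1-H(x))+(a-\lambda x)^+\big\}=\omega.$$
The minimum is attained at the point of $[1/2,2/3]$ closest to $a/\lambda$. Taking $x=1/2$ also shows that $\omega<a$.

*Upper bound.* Use top-$m$ protection. By Property 2(ii), the average erasure probability of the partial sums at each level is at most $h\beta_h$. Hence $\xi\le h\delta+h^2\beta_h$, and Proposition 1 applies.

*Lower bound.* If $b\le\omega$, then $b<a$, and the lower bound of Proposition 2 with $k=0$ suffices.

Suppose that $\omega<b$. At least half of the nodes $u$ at depth $d=m+1$ are unprotected. Let $\Lambda$ count the level-one nodes $v=uy$ below such nodes for which three events occur: leaf $v0$ is unerased, leaf $v1$ is erased, and one of the writes that Property 2(i) assigns to partial sum $(v,-)$ is faulty.

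Each such butterfly has loss one, so $X_0-X_1\ge\Lambda$. Using $1-(1-\delta)^i\ge\frac12\min\{1,i\delta\}$, we get
$$\mathbb E[\Lambda]\ge\tfrac18Np(1-p)\beta_{n-1-d}=N^{1-\omega+o(1)}.$$
The contributions of different nodes $u$ are independent and lie in $[0,2^{n-d}]$. Since $\omega<b$,
$$\operatorname{var}[\Lambda]\le2^{n-d}\,\mathbb E[\Lambda]=o(\mathbb E[\Lambda]^2).$$
Chebyshev's inequality and Property 1 with $r=\mathbb E[\Lambda]/2$ complete the proof. ∎

## VI. Optimal Amount of Protection

Fix $0<g<1/3.639$, and let $\epsilon=N^{-g}$, so that $G_0\le o(\epsilon)$. Let $M^*$ be the least $M$ with $G(M)\le\epsilon$.

**Proposition 5.** *Let $\delta$ and $P$ be as in (5). The following hold as $N\to\infty$.*

*(i) If $a>1+c$, then eventually $M^*=0$ in both models.*

*(ii) If $a<g$, then eventually $M^*>N/4$ in both models.*

*(iii) If $g<a<1+c$ and $2^k<\frac{1+c-g}{a-g}<2^{k+1}$, then in Model I*
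$$M^*=\Theta(\epsilon^{-1}\log^kN).$$

*(iv) If $g<a<1+c$, then in Model II $M^*=N^{\max\{g,b^*\}+o(1)}$, where $b^*=\inf\{b\in(0,1):\omega(a,b)>g\}$. For $g\ge0.082$, this exponent equals*
$$\max\Big\{g,\ 1-\frac{a-g}{\log(3/2)}\Big\}.$$

*Proof:* (i) There are $2nN$ writes, so some fault occurs with probability at most $2nN\delta=o(P)$. Use $\mathcal A_0$.

(ii) If $M\le N/4$, at least $N/4$ level-one nodes are unprotected. Independently, with probability $(1-p)^2\delta$, each has two unerased inputs and $\Delta_v^-=1$, and hence a positive loss. The number of such nodes is binomial with mean at least $N^{1-a-o(1)}$. Chebyshev's inequality and Property 1 give $G(M)\ge N^{-a-o(1)}>\epsilon$.

(iii) Take $b=g$, and choose $m$ so that $2^m$ lies between two and four times $(1-p)Vn^k/\epsilon$. For large $n$, Proposition 2 gives $G(2^m-1)\le\epsilon<G(2^{m-3}-1)$.

(iv) The function $\omega(a,\cdot)$ is continuous, nondecreasing, and strictly increasing where it is positive. It tends to $a>g$ as $b\to1$. Thus $\min\{b,\omega\}$ exceeds $g$ for $b>\max\{g,b^*\}$, and is less than $g$ for $b<\max\{g,b^*\}$. Proposition 4 gives the exponent.

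When $a\le2\lambda/3$, both $\omega$ and $a-\lambda\log(3/2)$ are at most $1-H(2/3)<0.082$. So, for $g\ge0.082$, the condition $\omega>g$ is equivalent to $a-\lambda\log(3/2)>g$. ∎

The following table evaluates Proposition 5 for a constant FER and the gap $N^{-1/4}$. Decimal exponents in the last column are rounded.

| $\delta$ | $M^*$, reliable partial sums | $M^*$, faulty partial sums |
|---|---|---|
| $N^{-1.1}$ | $0$ | $0$ |
| $N^{-0.8}$ | $\Theta(N^{1/4})$ | $N^{1/4+o(1)}$ |
| $N^{-0.6}$ | $\Theta(N^{1/4}\log N)$ | $N^{0.402+o(1)}$ |
| $N^{-0.4}$ | $\Theta(N^{1/4}\log^2N)$ | $N^{0.744+o(1)}$ |
| $N^{-0.3}$ | $\Theta(N^{1/4}\log^3N)$ | $N^{0.915+o(1)}$ |
| $N^{-0.2}$ | $\Theta(N)$ | $\Theta(N)$ |

## VII. Conclusion

We determined how much of a standard SC decoder must be protected against erasure faults on the BEC. With reliable partial sums, and in the range of Proposition 5(iii), the inverse gap to capacity sets the answer, while the fault probability changes only an integer power of $\log N$. Faulty partial sums can raise the requirement by a power of $N$. For unbounded blocklength, they also create a threshold at the protected fraction $\delta^2$. The leading constants in Model II and the boundary cases of (9) remain open.

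## Appendix: Proofs of Properties 1–6

*Proof of Property 1:* Without faults, the output indicators are the OR and the AND of the input indicators, so the loss is zero. Each of the three listed variables erases at most one further output. Two erased inputs give two erased outputs. Summing over the butterflies at level $j$ gives $X_{j-1}\ge X_j$.

The variable $X_0$ is binomial, so $\mathbb P[X_0\le\lceil N(1-p)\rceil]\ge1/2$ [12]. With positive probability, this event occurs, decoding succeeds, and $X_0-X_1\ge r$. Then $|\mathcal A|\le X_n\le X_1\le N(1-p)+1-r$. ∎

*Proof of Property 2:* Unroll the recursion for $B$ toward the root. Passing from a child ending in $0$ to its parent doubles the number of sign strings involved. Passing from a child ending in $1$ preserves it. Thus exactly $2^{\ell(y)}$ distinct writes at $u$ are involved, and at most that many at each of the $|y|+1$ nodes on the path. This proves (i), and the union bound proves (ii). ∎

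*Proof of Property 3:* Partial sums at depth less than $m$ are never erased. Hence $E_u^{\mathbf s}$ depends only on the channel erasures and faults in the subtree of $u$, through the same function for every $u$. Monotonicity gives $Y_{\mathbf s}\ge Z_{\mathbf s}$, and the remaining $m$ steps are fault-free. Finally, $\mathbb E[X_h]=2^m\sum_{\mathbf s}(1-Y_{\mathbf s})$ and $\mathbb E[X_0]=2^m\sum_{\mathbf s}(1-Z_{\mathbf s})$. ∎

*Proof of Property 4:* We use a standard Markov-chain drift argument. Let $F_m(z)=2^{-m}\sum_{\mathbf t}T^{\mathbf t}(z)^\gamma$. Splitting on the first sign and differentiating gives $F_{m+1}'=QF_m'$, where
$$Q\psi(z)=z\,\psi(z^2)+(1-z)\,\psi(2z-z^2).$$
The operator $Q$ is positive and fixes constants. For $\psi(z)=F_0'(z)=\gamma z^{\gamma-1}$,
$$\frac{Q\psi(z)}{\psi(z)}=z^\gamma+(1-z)(2-z)^{\gamma-1}\le z^\gamma+2^{\gamma-1}.$$

Put $\chi=2^{2\gamma-1}<1$, and define $z_0$ by $z_0^\gamma=\chi-2^{\gamma-1}$. Considering $z\le z_0$ and $z>z_0$ separately gives $Q\psi\le\chi\psi+2\psi(z_0)$. By iteration,
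$$F_m'\le\chi^m\psi+C_\gamma,\qquad C_\gamma=\frac{2\psi(z_0)}{1-\chi}.$$
Integrate from $z$ to $z'$, multiply by $2^m$, and use $z'^\gamma-z^\gamma\le1-z/z'$. ∎

*Proof of Property 5:* Strings with $k$ plus signs correspond to nonnegative integer vectors $(r_1,\dots,r_k)$ with sum at most $d-k$. Eliminating $r_0$ gives, uniformly,
$$-2^{-k}\log U_{\mathbf t}(z)=(a-b+o(1))n+\sum_{i=1}^k(1-2^{-i})r_i.$$
We are therefore counting lattice points in the $n$-fold dilation of (10), with its facets moved by $o(n)$. Their number is $(V+o(1))n^k$.

There are $o(n^k)$ strings with fewer than $k$ plus signs. By (8), a string with more than $k$ has $U_{\mathbf t}(z)\le N^{-2^{k+1}(a-b)+o(1)}$. This is less than $\vartheta$ under the right inequality in (9). ∎

*Proof of Property 6:* A node at depth $i<d$ applies the sign $t_{d-i}$. Its erasure probability $q_v$ is at most $\varepsilon=2^d\delta=N^{-\Omega(1)}$. A plus step gives $q_v=q_{v0}q_{v1}$, and a minus step gives $q_v\ge(1-\varepsilon)(q_{v0}+q_{v1})$.

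At depth $d$, let $\pi_v$ be the indicator of $\mathcal U$. Above it, let $\pi_v$ be the product of the children's values at a plus step and their mean at a minus step. A minus step adds one to $w$ and a plus step doubles it, so induction gives
$$q_\emptyset\ge(1-\varepsilon)^{w(\mathbf t)}U_{\mathbf t}(\delta)\,\pi_\emptyset.$$
Since $w(\mathbf t)\le2^kd$, the first factor tends to one. It remains to bound $\pi_\emptyset$, which we do by the usual energy-increment method.

Let $\rho_v$ be the density of $\mathcal U$ below $v$. Let $\sigma_i$ be the average of $(\rho_{v0}-\rho_{v1})^2/4$ over $|v|=i$. The average of $\rho_v^2$ increases by exactly $\sigma_i$ from depth $i$ to depth $i+1$, so $\sum_i\sigma_i\le1$.

Let $j$ be the number of plus signs among $t_1,\dots,t_{d-i}$, and let $\eta_i$ be the average of $(\rho_v^{2^j}-\pi_v)^+$ over $|v|=i$. Then $\eta_d=0$. At a minus step, convexity gives $\eta_i\le\eta_{i+1}$. At a plus step, put $r=2^{j-1}$. Since $\rho_v^2=\rho_{v0}\rho_{v1}+(\rho_{v0}-\rho_{v1})^2/4$ and all values lie in $[0,1]$,
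$$\rho_v^{2r}-\pi_{v0}\pi_{v1}\le\tfrac r4(\rho_{v0}-\rho_{v1})^2+(\rho_{v0}^r-\pi_{v0})^++(\rho_{v1}^r-\pi_{v1})^+.$$
Thus $\eta_i\le2^{j-1}\sigma_i+2\eta_{i+1}$. Unrolling gives
$$\pi_\emptyset\ge\rho^{2^k}-2^{k-1}\sum_{i:\,t_{d-i}=+}\sigma_i.$$

At most $\sqrt n$ depths have $\sigma_i>n^{-1/2}$. All but $o(n^k)$ strings have no plus sign at these depths, and for those strings $\pi_\emptyset\ge\rho^{2^k}-o(1)$. ∎
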